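# Tight Limits of Scenario-Based Safety Tests for Multi-stage Power-Grid Operations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A power system is safe if some causal dispatch serves every net-demand sequence in a given uncertainty set. For one slow and one fast generator on a single bus, a theorem of Zhao et al. implies that two scenarios always suffice to expose an unsafe system. We determine how far tests of this kind can be extended. We consider $N$ forecast errors that range independently over intervals, and measure robustness by the largest factor by which they can safely be scaled. For $1\le k\le N$, checking all sets of $2^k$ scenarios, or all $(k+1)$-stage relaxations, overestimates this factor by at most $N/k$, and this is the exact worst case over DC networks. Our main construction approaches the ratio $N/(k+2\sqrt k+3)$ with only four generators on a single bus. Hence, any constant accuracy can require a number of scenarios that is exponential in the horizon. The same four generators show that virtual demand splitting may certify only $3/4+\epsilon$ of the safe uncertainty. We prove that $3/4$ is its exact worst case on a single bus with interval uncertainty, provided that the first slot is certain and no two consecutive slots are uncertain.**

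## I. INTRODUCTION

Before real-time operation begins, a system operator must decide whether the committed generators can follow every plausible net-demand sequence. Two-stage robust optimization [2] answers this question as if the whole sequence were revealed at once. Since the actual dispatch must be causal, it may accept an unsafe system [1][3].

Zhao, Lin, Aliprantis, Villegas and Chen [1] solve the multi-stage problem exactly for one slow and one fast generator on a single bus. Their load-following condition picks one time $t_0$, and asks whether one operating point can serve two futures that separate after $t_0$. Together with simple capacity conditions, this test is necessary and sufficient [1, Theorem 11]. Thus, one more scenario, or one more stage, completely repairs the two-stage model. For larger systems, they give a sufficient condition based on *virtual demand splitting* (VDS). This approach was later extended to storage [4].

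It is natural to hope that a few more generators need only a few more scenarios, at least for an approximate answer. In this paper, we show that this hope fails with four generators, and we find the rate at which additional scenarios and stages help. In the spirit of the experiments in [1], we fix the generators and scale the uncertainty. With $N$ independent forecast errors, a test with $2^k$ scenarios or $k+1$ stages overestimates the safe scale by at most $N/k$ (Sec. III). This upper bound is an elementary consequence of convexity. Our main contribution is to show that it cannot be improved (Sec. IV). It is asymptotically tight for four generators on one bus, and tight for all $k\le N$ on a six-bus network. The lower bounds hold however the scenarios or stages are selected.

The same construction also limits VDS (Sec. V). Even under interval uncertainty on one bus, a causal algorithm can tolerate almost $4/3$ times the uncertainty that VDS certifies. We prove a matching guarantee for VDS when the first slot is certain and the uncertain slots are non-adjacent.

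Several lines of work are related to ours. Examples that separate two-stage from multi-stage feasibility appear in [1][3][5]. The cost of this separation is studied as the price of causality in [6], and as the value of the multi-stage solution in [7]. These works compare the two extreme models, whereas we bound the tests in between. Finite scenario sets are used to relax robust problems in [8][9], and sample-size bounds that grow exponentially with the number of stages are known for multi-stage stochastic programs [10][11]. In contrast, our bounds concern optimally chosen scenarios, and need no dynamics other than constant ramp limits. Finally, we borrow the halving argument from online learning [12][13]. The new step is to make a fixed fleet of generators play the corresponding prediction game.

## II. SYSTEM MODEL

*Supply:* We use the model of [1] over $T$ slots. Each generator $g$ has constant output limits and a constant ramp limit $R_g$. Measuring its output from its lower limit, we require

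$$0\le P_g(t)\le C_g,\qquad |P_g(t+1)-P_g(t)|\le R_g. \tag{1}$$

In each slot, the total output must equal the total net-demand, and the DC line flows must respect the line limits. A dispatch that meets these constraints *serves* the net-demand $D(1{:}T)$. All constraints are linear. Hence, an average of dispatches serves the corresponding average of demands.

*Uncertainty:* Let $\bar D$ be a forecast that can be served. There are $N$ forecast errors. Error $i$ shifts the net-demand of one bus by a common amount during a block of consecutive slots that starts at slot $t_i$. Blocks at the same bus are disjoint. Let $v_i$ be a positive multiple of the indicator of block $i$. The uncertainty set at scale $\lambda\ge0$ is

$$\mathcal D(\lambda)=\Big\{\bar D+\lambda\sum_{i=1}^N w_iv_i \;:\; w\in[-1,1]^N\Big\}. \tag{2}$$

For $\lambda>0$, the operator learns $w_i$ at slot $t_i$. These sets are described by bounds on the net-demand and on its differences, so they have the form used in [1, Eqs. (1)-(2)]. If every block is a single slot, we speak of *interval uncertainty*.

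### A. Safety and Safety Tests

*Definition 1:* A set of net-demand sequences is *safe* if all of its members can be served by a dispatch rule in which $\mathbf P(t)$ is a function of $D(1{:}t)$. We let $\lambda^*$ be the supremum of the scales $\lambda$ for which $\mathcal D(\lambda)$ is safe.

*Definition 2:* The set $\mathcal D(\lambda)$ passes the *$K$-scenario test* if each of its subsets with at most $K$ members is safe. It passes the *$k$-checkpoint test* if, for each set $J$ of at most $k$ slots, all of $\mathcal D(\lambda)$ can be served by a rule in which $\mathbf P(1{:}j)$ is a function of $D(1{:}j)$ for every $j\in J$. We let $\lambda^{\rm sc}_K$ and $\lambda^{\rm ch}_k$ be the suprema of the scales that pass these tests.

The first test is at least as strict as any scenario tree with $K$ leaves drawn from $\mathcal D(\lambda)$. The second covers every division of the horizon into $k+1$ stages. Both thresholds are at least $\lambda^*$, and both give the two-stage model when $K=1$ or $k=0$. Each condition in [1, Theorem 11] involves at most two sequences and one checkpoint. Therefore, for one slow and one fast generator on a single bus,

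$$\lambda^{\rm sc}_2=\lambda^{\rm ch}_1=\lambda^*. \tag{3}$$

### B. A Motivating Example

Consider a fast generator with range $[-1,1]$, and a slow generator with a wide range and a small ramp limit $\delta$. Here, outputs are measured from mid-range. Let the net-demand over three slots be $(0,\ \lambda w+1,\ \lambda w-1)$. The slow output must be at least $\lambda w$ in slot 2 and at most $\lambda w$ in slot 3. With foresight, it can stay at $\lambda w$ throughout, so the two-stage test passes at $\lambda=1$. A causal operator must instead guess $w$ in slot 1, and fails once $2\lambda>3\delta$.

Two scenarios expose this failure because one wrong guess is fatal. Our plan is to repeat the example $N$ times, and to add generators that can absorb a limited total guessing error. A small scenario set will then reveal too much about the future to exhaust this allowance.

## III. A GUARANTEE FOR SAFETY TESTS

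*Proposition 3:* For every network, every uncertainty set of the form (2), and every integer $1\le k\le N$,

$$\lambda^{\rm sc}_{2^k}\le \frac Nk\,\lambda^*,\qquad \lambda^{\rm ch}_k\le\frac Nk\,\lambda^*.$$

*Proof:* Suppose that one of the tests passes at $\lambda>0$. For a set $I$ of $k$ errors, let $\mathcal D_I$ be the part of $\mathcal D(\lambda)$ with $w_i=0$ for all $i\notin I$. We first show that $\mathcal D_I$ is safe.

Under the scenario test, there is a causal rule for the $2^k$ vertices of $\mathcal D_I$. Given $w$, take independent signs $\sigma_i\in\{-1,1\}$, $i\in I$, with means $w_i$, and use the expectation of the dispatch for the vertex $\sigma$. This dispatch serves the actual demand. At slot $t$, it depends only on those $w_i$ with $t_i\le t$.

Under the checkpoint test, take $J=\{t_i-1: i\in I,\ t_i>1\}$. For a slot $t$, let $j$ be the first checkpoint with $j\ge t$, or let $j=T$ if there is none. No error in $I$ starts in $(t,j]$. Hence, on $\mathcal D_I$, the history $D(1{:}t)$ determines $D(1{:}j)$, and the rule is causal.

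Now consider the demand $\bar D+(k/N)\lambda\sum_iw_iv_i$. For each $I$, run the causal rule for $\mathcal D_I$ on $\bar D+\lambda\sum_{i\in I}w_iv_i$, and average the outputs over all $I$. Each error lies in a fraction $k/N$ of these sets, so the average serves the demand. Thus, $\lambda^*\ge(k/N)\lambda$. ∎

## IV. MATCHING LOWER BOUNDS

We first study a guessing game. We then realize it on a single bus, and finally on a small network. Throughout, logarithms are to base 2, and

$$\Lambda(k)=k+2\sqrt k+3.$$

### A. A Guessing Game

In round $i=1,\dots,N$, a player announces $\hat w_i\in[-1,1]$ and then observes $w_i\in[-1,1]$. Let $e_i=w_i-\hat w_i$.

*Lemma 4:* Let $k\ge1$. Suppose that either (i) $w$ lies in a known set of at most $2^k$ sequences, or (ii) the player is told $w_i$ before guessing it, except in at most $k$ rounds that are fixed in advance. Then, there is a strategy that guarantees

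$$\sum_i|e_i|\le k, \tag{4}$$

and there is a strategy that guarantees

$$\sum_i|e_i|+\Big|\sum_ie_i\Big|\le\Lambda(k). \tag{5}$$

*Proof:* See Appendix A. ∎

The bound (4) is the known halving bound for absolute loss [12][13]. We need (5) because, on a single bus, the accumulated error must eventually be undone.

### B. One Bus + Four Generators

The following is our main result.

*Theorem 5:* For all integers $1\le k\le N$ and all $\epsilon\in(0,1]$, there is a single-bus system with four generators, $N$ forecast errors of two slots each, and $T=O(N^2/(\epsilon k))$ slots, such that

$$\lambda^{\rm sc}_{2^k}\ge1,\qquad \lambda^{\rm ch}_k\ge1,\qquad \lambda^*\le(1+\epsilon)\frac{\Lambda(k)}N.$$

Since $\Lambda(k)/k\to1$, even the leading constant in Proposition 3 is tight on a single bus. Further, since $\Lambda(k)\le6k$, the choice $\epsilon=1$ and $N=\lceil12\gamma\rceil k$ gives the following counterpart to (3).

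*Corollary 6:* There is a constant $c>0$ with the following property. For every $\gamma\ge1$, there are single-bus four-generator systems with arbitrarily large $T$ on which the test with $\lfloor 2^{cT/\gamma^2}\rfloor$ scenarios and the test with $\lfloor cT/\gamma^2\rfloor$ checkpoints both overestimate $\lambda^*$ by a factor of at least $\gamma$.

*1) The Generators:* The construction has a real parameter $B\ge1$ and an integer parameter $L\ge1$. Let

$$\delta=2/L,\qquad M=N(L+2)+L\lceil B\rceil.$$

The generators are listed in Table I.

TABLE I. THE FOUR GENERATORS

| Generator | Capacity $C_g$ | Ramp limit $R_g$ |
|---|---|---|
| F (fast) | $2$ | $2$ |
| S (slow) | $2\delta M$ | $\delta$ |
| U | $B(3M-1)$ | $B$ |
| V | $B(M-1)$ | $B$ |

We number the slots from $-M$ to $2M$. The net-demand is

$$D(t)=\begin{cases}\sum_g\min\{C_g,\ R_g(t+M)\}, & -M\le t\le0,\\[2pt] 1+\delta M+B(2M-1)+d(t), & 0<t<M,\\[2pt] \sum_g\max\{0,\ C_g-R_g(2M-t)\}, & M\le t\le2M,\end{cases} \tag{6}$$

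where $d(t)$ will carry the uncertainty. The first and last phases force U to rise, and V to fall, at nearly full speed during the middle phase. Each movement of their combined output then delays one of them, and the delay cannot be recovered. To make this precise, for $0\le t\le M$ let

$$s(t)=P_S(t)-\delta M,\qquad y(t)=P_U(t)+P_V(t)-B(2M-1),\qquad z(t)=y(t)+s(t).$$

*Lemma 7:* Every dispatch that serves (6) satisfies $y(0)=y(M)=s(0)=s(M)=0$ and

$$\sum_{t=1}^{M}|y(t)-y(t-1)|\le2B,\qquad |s(t)-s(t-1)|\le\delta, \tag{7}$$

$$|d(t)-z(t)|\le1\quad\text{for }0<t<M. \tag{8}$$

Conversely, any $y$ and $s$ with these properties are realized by a dispatch that serves (6), and whose value at slot $t$ depends only on $y$, $s$ and $d$ up to slot $t$.

*Proof:* All outputs are zero at slot $-M$. Hence, $P_g(t)\le\min\{C_g,R_g(t+M)\}$, and (6) forces equality for $t\le0$. Similarly, all generators are at capacity at slot $2M$, which determines the outputs for $t\ge M$. These forced trajectories satisfy (1). In the order F, S, U, V, they give

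$$\mathbf P(0)=(2,\ \delta M,\ BM,\ B(M-1)),\qquad \mathbf P(M)=(0,\ \delta M,\ B(2M-1),\ 0).$$

The boundary values of $y$ and $s$ follow. Define the delays

$$u(t)=B(M+t)-P_U(t),\qquad v(t)=P_V(t)-B(M-1-t).$$

Both are non-decreasing by the ramp limits. Both equal $0$ at slot $0$ and $B$ at slot $M$. Since $y=v-u$, the first bound in (7) holds. The second is the ramp limit of S. Power balance gives $P_F=1+d-z$, which yields (8).

For the converse, when $t<M$, let $v(t)$ and $u(t)$ be the total increase and the total decrease of $y$ up to slot $t$. Let $u(M)=v(M)=B$. Since $y$ returns to zero, (7) shows that $u$ and $v$ are non-decreasing with values in $[0,B]$. Thus, the increments of $P_U$ lie in $[0,B]$, and those of $P_V$ lie in $[-B,0]$. Both outputs move monotonically between admissible end values, so they satisfy (1). Generator S satisfies (1) because $|s|\le\delta M$, and F does so by (8). ∎

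*2) The Net-Demand:* The middle phase starts with $N$ rounds of $L+2$ slots each. Round $i$ consists of $L$ *preparation slots*, followed by the slots $t_i=i(L+2)-1$ and $t_i+1$. We set

$$d(t_i)=\lambda w_i+1,\qquad d(t_i+1)=\lambda w_i-1, \tag{9}$$

and $d(t)=0$ in all other slots.

*3) Proof of Theorem 5:* Take $B=\Lambda(k)/2$ and $L=\lceil4N/(\epsilon\Lambda(k))\rceil$. Then, $T=3M+1=O(NL)=O(N^2/(\epsilon k))$.

We first turn a strategy satisfying (5) into a dispatch at $\lambda=1$. Let $w_0=0$. Just before round $i$, we will have $z=w_{i-1}$.

- In the preparation slots, keep $y$ fixed and move $s$ linearly until $z=\hat w_i$. The distance is at most $2=L\delta$, and $z$ stays in $[-1,1]$.
- At slot $t_i$, add $e_i$ to $y$, so that $z=w_i$. Keep $y$ and $s$ fixed at slot $t_i+1$. By (9), condition (8) holds in both slots.
- After round $N$, move $y$ and $s$ linearly to zero in the remaining $L\lceil B\rceil$ steps. By (5), we start from $|y|\le B$, and thus from $|s|\le B+1\le\delta L\lceil B\rceil$. Again, $z$ stays in $[-1,1]$.

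The total variation of $y$ is $\sum_i|e_i|+|\sum_ie_i|\le2B$. By Lemma 7, the demand is served.

For a set of at most $2^k$ scenarios, use case (i) of Lemma 4. The resulting dispatch is causal, so $\lambda^{\rm sc}_{2^k}\ge1$.

For a set $J$ of at most $k$ checkpoints, use case (ii), and tell the player $w_i$ whenever no preparation slot of round $i$ belongs to $J$. This advance information is first used in the preparation slots of round $i$. Every checkpoint from then on is at least $t_i$, by which time $w_i$ has been observed. Hence, the rule respects $J$, and $\lambda^{\rm ch}_k\ge1$.

Finally, consider a causal rule that serves $\mathcal D(\lambda)$. If $z(t_i-1)\le0$, choose $w_i=1$, which forces $z(t_i)\ge\lambda$. Otherwise, choose $w_i=-1$, which forces $z(t_i+1)\le-\lambda$. In either case, $z$ moves by at least $\lambda$ within two steps, while $s$ moves by at most $2\delta$. By (7), $N(\lambda-2\delta)\le2B$. Therefore,

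$$\lambda\le\frac{\Lambda(k)}N+\frac4L\le(1+\epsilon)\frac{\Lambda(k)}N. \qquad ∎$$

*Remark 1:* The forecast in this construction uses almost all of the ramping capability of U and V. The theorem concerns scaling the uncertainty with the generators fixed. It does not claim that the generators must be enlarged by a comparable factor to restore safety.

### C. Multiple Buses + Interval Uncertainty

Transmission limits allow us to remove the lower-order terms, to shorten the horizon, and to use only interval uncertainty.

*Theorem 8:* For all integers $1\le k\le N$ and all $\delta>0$, there is a system with six buses, five generators, $N$ single-slot errors and $T=3N$ slots, such that $\lambda^{\rm sc}_{2^k}\ge1$, $\lambda^{\rm ch}_k\ge1$ and $\lambda^*\le k/N+\delta$. Consequently, over all networks and all uncertainty sets (2) with $N$ errors, the worst-case overestimation ratio of each test is exactly $N/k$.

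*Proof:* See Appendix B. ∎

## V. THE LIMIT OF VIRTUAL DEMAND SPLITTING

The tests above may accept an unsafe system. VDS has the opposite weakness, in that it may reject a safe one. We recall its single-bus form [1, Sec. IV-B], assuming that the first slot is certain.

Each generator $g$ contributes $R^\pm_g(t)\ge0$ to a pool of fast capacity. What remains is a virtual slow generator with range $[R_g^-(t),\,C_g-R_g^+(t)]$. Its upward and downward ramp limits from $t$ to $t+1$ are

$$R_g-R_g^+(t+1)-R_g^-(t)\ge0,\qquad R_g-R_g^-(t+1)-R_g^+(t)\ge0. \tag{10}$$

It is paired with a virtual fast generator with range $[-r_g^-(t),r_g^+(t)]$, where $\sum_gr_g^\pm(t)\le\sum_gR_g^\pm(t)$. The demand is split into shares $D_g(t)$ that sum to $D(t)$. Each share is affine in $D(t)$, with a slope that does not depend on $t$. VDS certifies safety if these parameters can be chosen so that every pair serves its share causally. Let $\lambda^{\rm VDS}$ be the supremum of the certified scales.

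*Theorem 9:* Consider single-bus systems with interval uncertainty, in which the first slot is certain and no two consecutive slots are uncertain.

(a) For any number of generators, $\lambda^{\rm VDS}\ge\frac34\lambda^*$.

(b) For every $\epsilon>0$, there is such a system with four generators for which $\lambda^*\ge1$ and $\lambda^{\rm VDS}\le\frac34+\epsilon$.

*Proof:* See Appendix C. ∎

*Remark 2:* Under interval uncertainty, a robust rule that depends only on the slot and the current demand confines each generator to a *band*, as defined in Appendix C. We show there that VDS certifies whatever bands can cover. Hence, the bound in (b) also applies to all such rules, including the affine policies of [3] that use only the current demand.

## VI. CONCLUSION

We have studied how far the two-scenario characterization of [1] can be extended. With $N$ independent forecast errors, the worst-case overestimation by $2^k$ scenarios or $k+1$ stages is exactly $N/k$ on DC networks. It is asymptotically the same for four generators on one bus. The same fleet shows that a causal dispatch can improve on VDS by a factor approaching $4/3$, which is the largest possible gain under the assumptions of Theorem 9. Two questions remain open here. We do not know how many scenarios three generators require, and we have not determined the exact ratio of VDS when consecutive slots are uncertain.

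## APPENDIX A
## PROOF OF LEMMA 4

We start with case (i). In a given round, consider the sequences that agree with the past observations. Let $p_\omega$ be the fraction of them whose next entry is $\omega$. We claim that, for every $\theta\in(-1,1)$, there is a guess $\hat w\in[-1,1]$ such that

$$|\omega-\hat w|+\theta(\omega-\hat w)\le\log(1/p_\omega)\quad\text{whenever }p_\omega>0. \tag{11}$$

For each $\omega$, this condition says that $\hat w$ lies in the interval

$$\Big[\omega-\frac{\log(1/p_\omega)}{1+\theta},\ \ \omega+\frac{\log(1/p_\omega)}{1-\theta}\Big].$$

This interval contains $\omega$, and thus meets $[-1,1]$. Since pairwise intersecting intervals have a common point, it suffices to compare two values $\omega>\omega'$.

Let $a=(1-\theta)/2$, and let $H$ be the binary entropy function. Since $p_\omega+p_{\omega'}\le1$, Gibbs' inequality and the standard bound $H(a)\ge4a(1-a)$ give

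$$\frac{\log(1/p_\omega)}{1+\theta}+\frac{\log(1/p_{\omega'})}{1-\theta}=\frac{a\log(1/p_\omega)+(1-a)\log(1/p_{\omega'})}{2a(1-a)}\ge\frac{H(a)}{2a(1-a)}\ge2.$$

As $\omega-\omega'\le2$, the two intervals meet, and the claim follows.

Along any admissible sequence, the product of the realized fractions is at least $2^{-k}$. Hence, using (11) with parameter $\theta_i$ in round $i$ guarantees

$$\sum_i\big(|e_i|+\theta_ie_i\big)\le k. \tag{12}$$

The choice $\theta_i=0$ proves (4).

For (5), let $y_i=e_1+\dots+e_i$, $\kappa=1+\sqrt k$ and $\Phi(y)=\sqrt{y^2+\kappa^2}$. Choose $\theta_i=\Phi'(y_{i-1})\in(-1,1)$. Since $\Phi''\le1/\kappa$ and $|e_i|\le2$,

$$\Phi(y_i)-\Phi(y_{i-1})\le\theta_ie_i+|e_i|/\kappa.$$

Summing over $i$ and using (12), we obtain $(1-1/\kappa)\sum_i|e_i|+|y_N|\le k+\kappa$. Therefore,

$$\sum_i|e_i|+|y_N|\le\frac{k+\kappa}{1-1/\kappa}=k+2\sqrt k+2+\frac1{\sqrt k}\le\Lambda(k).$$

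In case (ii), guess exactly whenever $w_i$ is told. For the remaining $k'\le k$ rounds, take the strategy from case (i) for the set $\{-1,1\}^{k'}$. Announce its expected guess when its past observations are independent signs with means $w_i$. The resulting error vector is the expectation of the error vector of that strategy. The left-hand sides of (4) and (5) are convex in $e$, so the bounds are preserved. ∎

## APPENDIX B
## PROOF OF THEOREM 8

The buses are $0,\dots,5$. The lines have equal reactances. They form the triangles $\{0,1,2\}$ and $\{0,3,4\}$, together with the line $(0,5)$. Each bus $b\ge1$ has one generator, and we write $I_b=P_b-D_b$. The flows on the lines $(1,2)$, $(3,4)$ and $(5,0)$ are then $(I_1-I_2)/3$, $(I_3-I_4)/3$ and $I_5$.

We allow negative outputs, since adding one constant to a generator's limits and to the demand at its bus changes nothing. All limits not specified below are large enough for the dispatch that we construct. The slots are $0,\dots,M$, where $M=3N-1$, and $t_i=3i-1$. Unspecified demands are zero.

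- Generators 1 and 2 have ramp limit 1, and line $(1,2)$ has limit $\delta/6$. At each $t_i$, $D_1=-D_2=1$.
- Generators 3 and 4 have ramp limit 1, and line $(3,4)$ has limit $2M/3$. At slot $0$, $D_3=-D_4=-M$. At slot $M$, $D_3=-D_4=2M-k/2$.
- Generator 5 has range $[-1,1]$ and ramp limit 2, and line $(0,5)$ has limit 1. At each $t_i$, $D_5=2$.
- At each $t_i$, $D_0=\lambda w_i-1$.

Let $s=P_1+P_2$, $y=P_3+P_4$ and $z=y+s$, and let $\Delta$ denote a one-step increment. At slot $t_i$, the limits force $I_5=-1$, so power balance gives $z(t_i)=\lambda w_i$. In the other slots, generator 5 can restore balance exactly when $|z|\le1$.

*Upper bound on $\lambda^*$:* Line $(1,2)$ keeps $P_1-P_2$ within $\delta/2$ of $D_1-D_2$. On the step into $t_i$, we thus have $\Delta P_1-\Delta P_2\ge2-\delta$. By the ramp limits, $|\Delta s|\le\delta$ on this step.

Line $(3,4)$ forces $P_3-P_4\le0$ at slot $0$, and $P_3-P_4\ge2M-k$ at slot $M$. The ramp limits give $\Delta P_3-\Delta P_4\le2-|\Delta y|$. Hence, $\sum|\Delta y|\le k$.

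Against a causal rule, choose $w_i=1$ if $z(t_i-1)\le0$, and $w_i=-1$ otherwise. Then, $|\Delta y|\ge\lambda-\delta$ on each step into a slot $t_i$. It follows that $\lambda^*\le k/N+\delta$.

*The tests pass at $\lambda=1$:* Take a strategy satisfying (4), and start from $y=s=0$. At slot $t_i-1$, change $s$ by at most 2 so that $z=\hat w_i$. At slot $t_i$, add $e_i$ to $y$. Make no other changes.

Set $P_b=s/2+D_b$ for $b=1,2$. Line $(1,2)$ then carries no flow. The ramp limits hold because $s$ and $D_b$ never change on the same step.

Start generators 3 and 4 at zero, and set $\Delta P_3=1-\max\{-\Delta y,0\}$ and $\Delta P_4=-1+\max\{\Delta y,0\}$. Their ramp limits hold because $|\Delta y|\le2$. The difference $P_3-P_4$ starts at $0$, stays in $[0,2M]$, and ends at or above $2M-k$. Thus, line $(3,4)$ is within its limit.

Both tests now pass by the argument of Sec. IV-B3, with $t_i-1$ as the only preparation slot of round $i$. Letting $\delta\to0$ and using Proposition 3 gives the exact ratio. ∎

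## APPENDIX C
## PROOF OF THEOREM 9

### A. Part (a)

We may assume that $R_g\le C_g$, since reducing a larger ramp limit to $C_g$ does not change $\lambda^*$ and cannot increase $\lambda^{\rm VDS}$.

A *band* for generator $g$ is a sequence of intervals $[\ell_g(t),h_g(t)]\subseteq[0,C_g]$ such that $h_g(t\pm1)-\ell_g(t)\le R_g$. Suppose that there are bands such that every possible $D(t)$ lies in $[\sum_g\ell_g(t),\sum_gh_g(t)]$. Then, VDS certifies safety. Indeed, let $R_g^\pm(t)$ be the half-width of the band, and let each virtual slow generator follow the midpoint. The band inequalities say that the limits in (10) are at least the absolute change of the midpoint. Give the whole pool to the first pair. Let every other share equal the midpoint of its band, and assign the remaining demand to the first pair.

Suppose now that a causal rule serves the intervals $\bar D(t)\pm W(t)$, but that no bands cover $\bar D(t)\pm\frac34W(t)$. The bands form a compact convex set. By separation, there are $p_t,q_t\ge0$ such that all bands satisfy

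$$\sum_t\sum_g\big(p_th_g(t)-q_t\ell_g(t)\big)<\sum_t\Big((p_t-q_t)\bar D(t)+\tfrac34(p_t+q_t)W(t)\Big). \tag{13}$$

We construct bands that violate (13).

Independently at each uncertain slot, let the demand take its upper value with probability $p_t/(p_t+q_t)$, and its lower value otherwise. If $p_t+q_t=0$, the choice is arbitrary. Let $m_g(t)$ be the expected output of generator $g$. The trajectory $m_g$ satisfies (1).

At a certain slot, let the band be the point $m_g(t)$. At an uncertain slot, let it consist of all points of $[0,C_g]$ that are within $R_g$ of $m_g(t')$ for each neighboring slot $t'$. These are valid bands, because the neighbors of an uncertain slot are certain. At certain slots, the two sides of (13) have equal terms.

Fix an uncertain slot $t$ with $p_t+q_t>0$, and normalize its weights to $p+q=1$. Fix a generator, and drop the index $g$. Let $x_+$ and $x_-$ be its expected outputs at $t$ when the demand at $t$ is set to its upper and lower value, respectively. By causality and independence, the expected output at $t-1$ is $m(t-1)$ in both cases. Hence,

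$$x_\pm\in[\ell_0,h_0]:=[m(t-1)-R,\ m(t-1)+R]\cap[0,C],\qquad R\le h_0-\ell_0\le2R.$$

If $t=T$, the band is $[\ell_0,h_0]$. The bands then cover $\bar D(T)\pm W(T)$, so the left term of (13) at $T$ is at least the right term.

If $t<T$, let $x'_\pm$ be the corresponding expected outputs at $t+1$. Put $a=x_+-x'_+$ and $b=x'_--x_-$, so that $|a|,|b|\le R$. Writing $m'=m(t+1)$, we have

$$m'=px_++qx_--pa+qb,\qquad h=\min\{h_0,m'+R\},\qquad \ell=\max\{\ell_0,m'-R\}.$$

We claim that

$$ph-q\ell\ \ge\ Q:=p^2x_+-q^2x_-+\tfrac12pq(a+b). \tag{14}$$

There are four cases.

1) If $h=h_0$ and $\ell=\ell_0$, then
$$ph-q\ell=p^2h_0-q^2\ell_0+pq(h_0-\ell_0)\ge p^2x_+-q^2x_-+pqR\ge Q.$$

2) If $h=h_0$ and $\ell=m'-R$, then $h\ge x_+$ gives
$$ph-q\ell-Q\ge qR+\tfrac12pq\,a-\big(q^2+\tfrac12pq\big)b\ge qR-(pq+q^2)R=0.$$

3) If $h=m'+R$ and $\ell=\ell_0$, then $\ell\le x_-$ gives
$$ph-q\ell-Q\ge pR-\big(p^2+\tfrac12pq\big)a+\tfrac12pq\,b\ge0.$$

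4) If $h=m'+R$ and $\ell=m'-R$, then
$$ph-q\ell-Q=R-pq(x_+-x_-)-p\big(p-\tfrac q2\big)a-q\big(q-\tfrac p2\big)b.$$
For $p\ge q$, we have $p|p-\frac q2|+q|q-\frac p2|\le p(p-\frac q2)+q(q+\frac p2)=p^2+q^2$. The same bound holds for $q\ge p$ by symmetry. Since $x_+-x_-\le2R$, the expression is at least $R(1-2pq-p^2-q^2)=0$.

We now sum (14) over the generators. Power balance gives $\sum_gx_\pm=\bar D(t)\pm W(t)$. Since slot $t+1$ is certain, $\sum_g(a+b)=2W(t)$. Thus,

$$\sum_gQ=(p-q)\bar D(t)+(1-pq)W(t)\ge(p-q)\bar D(t)+\tfrac34W(t).$$

Therefore, at every slot the left term of (13) is at least the right term, which is a contradiction. ∎

### B. Part (b)

Use Table I and the demand (6) with $B=\Lambda(N)/2$. Replace (9) by $d(t_i)=2\lambda w_i$, with $d(t)=0$ in all other slots.

At $\lambda=1$, the dispatch of Sec. IV-B3 has $z=w_i$ at slots $t_i$ and $t_i+1$, so it still satisfies (8). Apply case (ii) of Lemma 4 with $k=N$ and no advance information. The dispatch is then causal, and hence $\lambda^*\ge1$.

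Suppose that VDS certifies the scale $\lambda$. Taking extrema over $\mathcal D(\lambda)$, define

$$h_g(t)=\max D_g(t)-r_g^+(t)+R_g^+(t),\qquad \ell_g(t)=\min D_g(t)+r_g^-(t)-R_g^-(t).$$

The pool constraints imply

$$\sum_gh_g(t)\ge\max D(t),\qquad \sum_g\ell_g(t)\le\min D(t). \tag{15}$$

Let $x(t)$ be the output of virtual slow generator $g$, and put $\overline x=x+R_g^+$ and $\underline x=x-R_g^-$. By its range and by (10), we have $0\le\underline x\le\overline x\le C_g$ and $\overline x(t\pm1)-\underline x(t)\le R_g$. Further, $h_g(t)\le\overline x(t)$ in every scenario that maximizes $D_g(t)$, and $\ell_g(t)\ge\underline x(t)$ in every scenario that minimizes it. Under interval uncertainty, the demands at different slots can be chosen independently. Therefore,

$$h_g(t)\le C_g,\qquad \ell_g(t)\ge0,\qquad h_g(t)-\ell_g(t')\le R_g|t-t'|\quad(t\ne t'). \tag{16}$$

Comparing two scenarios that agree before $t_i$ also gives $h_g(t_i)-\ell_g(t_i)\le2R_g$.

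By (15) and (16), $\ell_g(-M)=0$ for all $g$. Then, $h_g(0)\le\min\{C_g,R_gM\}$, and (15) forces equality. In particular, $h_V(0)=C_V$. Symmetrically, $h_g(2M)=C_g$ for all $g$, and $\ell_V(M)=0$.

Let $A_g=\sum_i(h_g(t_i)-\ell_g(t_i))$. For generator U, sum (16) over the consecutive pairs in $-M,t_1,\dots,t_N,2M$, taking $h$ at the later slot of each pair. This gives $C_U+A_U\le3MB$, so $A_U\le B$. For generator V, sum over the consecutive pairs in $0,t_1,\dots,t_N,M$, taking $h$ at the earlier slot. This gives $C_V+A_V\le MB$, so $A_V\le B$. Finally, $A_F\le2N$ and $A_S\le2\delta N$.

By (15), $\sum_gA_g\ge4\lambda N$. Hence,

$$\lambda\le\frac12+\frac{\Lambda(N)}{4N}+\frac1L.$$

The right-hand side tends to $3/4$ as $N$ and $L$ grow. ∎
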